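# The Number of Candidate Routes in Discrete-Continuous Free Flight Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant in the exponent, how many routes can compete with the global optimum of the 2D Free Flight (Zermelo) problem. The wind is stationary, is weaker than the airspeed, and obeys fixed bounds on its first three derivatives. The airports lie a large distance $D$ apart. For small $\varepsilon\ge e^{-cD}$, the largest possible number of routes that are optimal within a factor $1+\varepsilon$ and pairwise deviate by more than unit distance is
$$\exp\Theta\Big(D\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big).$$
The lower bound is attained by nondegenerate local minimizers. We then consider hybrid algorithms that inspect the wind along $m$ straight arcs and, without feedback from the local solver, list $k$ candidates, one of which must lie within unit distance of a global optimum. For $D^C\le m\le e^{cD}$, the worst case requires $k=\exp\Theta(D\log\log m/\log m)$ candidates, and this many suffice. The least possible value of $m+k$ is therefore $\exp\Theta(\sqrt{D\log D})$. The lower bound covers Yen's algorithm, dissimilar paths, adaptive graphs and randomization.

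**Keywords and phrases** flight planning, free flight, global optimization, dissimilar paths, local minima, lower bounds

## 1 Introduction

A fastest route through a wind field can be computed very accurately by optimal control methods once it is known roughly where the route runs. Graph search can supply this rough information. Borndörfer, Danecker and Weiser combined the two in the algorithm DisCOptER [2]. They bounded the error of the graph stage in [4] and studied the convergence of the Newton stage in [5, 6].

In [3] they turned the method into a global one. Yen's algorithm [13] lists the paths of a dense graph in order of travel time, and each path is refined locally, until the list is certain to contain a path near the global minimizer. The length of this list is finite and independent of the requested accuracy. The authors expect it to be short in typical cases and exponential in the number of vortices in adverse ones. As remedies they propose adaptive graphs and $k$-dissimilar paths [1].

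The underlying difficulty is that distant routes can have almost equal flight times. The recent eikonal method of Borndörfer, Jocas and Weiser [7] meets it too, and certifies global optimality for destinations outside a neighborhood of the cut locus. None of these works determines how many routes can be nearly tied.

More is known about exact minimizers, whose crossings on a surface are severely restricted. Knieper, Ogouyandjou and Schröder [8] show that the topological entropy of the minimal geodesics of a closed surface equals its volume entropy, which is zero for a torus. This gives no rate for routes that are only nearly optimal. Such routes can cross many times, and they are the ones that a graph cannot tell apart.

In this paper we find the rate. Fix bounds on a stationary planar wind and its first three derivatives, let $D$ be the distance between the airports, and put $K=\log(1/\varepsilon)$. For $K$ between a large constant and $cD$, the worst-case number of dissimilar routes within a factor $1+\varepsilon$ of the optimum is $K^{\Theta(D/K)}$ (Theorems 7 and 10). The reason is that two such routes can cross only at a very small angle, after which they need time of order $K$ to separate. A route thus makes about $D/K$ independent decisions, each among polynomially many options in $K$.

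This count also governs the remedies proposed in [3], as long as the candidates are selected from the graph alone. In the worst case, a graph of polynomial size needs $\exp\Omega(D\log\log D/\log D)$ candidates, and a list of polynomial length needs a graph of size $\exp\Omega(D)$. The best balance costs $\exp\Theta(\sqrt{D\log D})$, and a simple dynamic program attains it (Theorems 8 and 11, Corollary 12). These results are consistent with the finite termination proved in [3]. They quantify the cost that is treated there as a constant of the instance.

Several tools are borrowed. The small-angle property is a version of the crossing lemma behind Mather's graph theorem [10]. The use of area to count non-crossing geodesics appears in [8, Proposition 4.4]. Our winds imitate Mañé's Lagrangians [9], for which the orbits of a prescribed vector field are minimizers. Minimizing under constraints that turn out to be inactive is in the spirit of [11], and hiding small bumps from an algorithm is standard in information-based complexity [12]. A rate of the form $\log\log(1/\varepsilon)/\log(1/\varepsilon)$ also occurs in Yomdin's work on analytic maps [14], where $\varepsilon$ is a spatial scale.

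## 2 The Candidate Selection Problem

We normalize the airspeed to $1$ and fix $\bar c_0\in(0,1)$ and $\bar c_1,\bar c_2,\bar c_3>0$. Let $\mathcal W$ be the class of $C^3$ winds $w:\mathbb R^2\to\mathbb R^2$ whose $i$-th derivative is bounded by $\bar c_i$ for $i=0,\dots,3$. Bounds of this kind are assumed in [3, Theorem 4]. The airports are $p_O=(0,0)$ and $p_D=(D,0)$, so $D$ measures the trip in multiples of the length scale of the wind.

Unless stated otherwise, the positive constants $c,C,\varepsilon_0,D_0$ and those in $O(\cdot)$ depend only on $\bar c_0,\dots,\bar c_3$. The values of $c$ and $C$ may change from line to line.

### 2.1 Continuous Point of View: Flights and Extremals

A *flight* is a Lipschitz curve $\gamma(t)=(x(t),y(t))$ with $\dot\gamma=v+w(\gamma)$ and $|v|\le1$. Admitting $|v|<1$ allows waiting and does not change the minimal time along any curve. Ground speeds are below $2$, and the minimal flight time $d$ satisfies
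$$\tfrac12|p-q|\le d(p,q)\le |p-q|/(1-\bar c_0). \tag{1}$$

Uniform limits of flights are flights, so fastest flights exist. By Pontryagin's maximum principle they are *extremals*, that is, solutions of
$$\dot\gamma=v+w(\gamma),\qquad \dot v=-(\mathrm{Id}-vv^T)\,w'(\gamma)^Tv,\qquad |v|=1, \tag{2}$$
where $w'$ is the Jacobian. Extremals have speed at least $1-\bar c_0$, and $\dot v$ and $\ddot\gamma$ are bounded. The right-hand side of (2) is Lipschitz. Hence there is a constant $\Lambda\ge1$ such that the states $z=(\gamma,v)$ of any two extremals satisfy
$$|z(t)-\tilde z(t)|\le e^{\Lambda|t-s|}\,|z(s)-\tilde z(s)|. \tag{3}$$

▶ **Definition 1.** *A* route *is a flight from $p_O$ to $p_D$ on a time interval $[0,T]$. It is understood to remain at $p_D$ afterwards. Let $T^*=d(p_O,p_D)$. A route is* $\varepsilon$-optimal *if $T\le(1+\varepsilon)T^*$. Two routes are* $r$-dissimilar *if their positions at some common time are more than $r$ apart.*

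Local minimizers are meant with respect to uniform distance, and they are extremals as well. Let $\xi:[0,1]\to\mathbb R^2$ parametrize a local minimizer with constant speed $L$. The second order condition [3, (14)] asks for a $\underline{\mathcal B}>0$ such that
$$T''(\xi)[\delta\xi]^2\ge\underline{\mathcal B}\,\big(\delta L^2+\|\delta\xi\|_{H^1(0,1)}^2\big) \tag{4}$$
whenever $\delta\xi$ vanishes at both ends and $\xi_\tau^T\delta\xi_\tau=L\,\delta L$ with $\delta L\in\mathbb R$. In still air the best constant is of order $1/D$. We call a local minimizer *well-conditioned* if (4) holds with $\underline{\mathcal B}=D^{-6}$.

### 2.2 Discrete Point of View: Locally Dense Graphs

For small $l>0$ we define a digraph $G_l$. Its vertices are $p_D$ and the points of $l^2\mathbb Z^2$ within distance $3D/(1-\bar c_0)$ of $p_O$. Any two vertices at distance at most $3l$ are joined by straight arcs in both directions, weighted by flight time. This is a locally dense graph of the kind used in [3], and it has $O(D^2l^{-6})$ arcs.

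We write $d_G$ for distances in $G_l$ and $[p]$ for a vertex nearest to $p$. The following crude form of the error bound in [4] is all that we need.

▶ **Lemma 2.** *There is a constant $C_1\ge1$ such that every optimal route $\gamma^*$ satisfies*
$$d_G([\gamma^*(s)],[\gamma^*(t)])\le(1+C_1l)(t-s)\qquad\text{for } s,t\in[0,T^*],\ t-s\ge l.$$

**Proof.** Divide $[s,t]$ into steps of a length $\sigma\in[l/2,l]$ and round the division points. Consecutive rounded points are at most $2l+2l^2\le3l$ apart. Their difference is $\sigma(w_0+\bar v+O(l))$, where $|\bar v|\le 1$ and the wind between them is $w_0+O(l)$. Covering this segment at constant velocity in time $(1+\kappa)\sigma$ takes airspeed at most $(1+\kappa\bar c_0+O(l))/(1+\kappa)$. This is at most $1$ for $\kappa=C_1l$. ◀

### 2.3 Discrete-Continuous Point of View: Candidate Lists

▶ **Definition 3.** *An* $(m,k)$-method *knows $D$ and $\mathcal W$. It probes at most $m$ line segments and learns $w$ and its derivatives along each. A probe may depend on earlier answers and on random bits. The method then outputs at most $k$ curves from $p_O$ to $p_D$, the* candidates. *A candidate* $r$-captures *a route if each of its points is within distance $r$ of some point of that route.*

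The computing time of a method is not restricted. Thus it may build any graph with $m$ straight arcs, adaptively if desired, and select $k$ paths by any rule.

The first $k$ iterations of [3, Algorithm 1] use the candidates of such a method, provided the constants that it takes as input are common to all winds under consideration. Its guarantee rests on reaching a candidate in a small $H^1$-ball around the optimum. If the radius of this ball is at most $1$, that candidate $1$-captures the optimum.

## 3 Towards Few Candidates

We show that a nearly optimal route is almost determined, over a time window of length about $\log(1/\varepsilon)$, by its endpoints and by the area that it sweeps.

Put $u(p)=d(p_O,p)$, which is a Lipschitz function by (1). The *loss* of a flight $\gamma$ on $[s,t]$ is
$$(t-s)-\big(u(\gamma(t))-u(\gamma(s))\big)\ \ge\ (t-s)-d(\gamma(s),\gamma(t))\ \ge\ 0. \tag{5}$$
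Loss is additive under concatenation, and an $\varepsilon$-optimal route has total loss at most $\varepsilon T^*$.

▶ **Lemma 4.** *Let a flight on $[-\sigma,\sigma]$, $0<\sigma\le1$, consist of two extremals that meet at time $0$ with headings $v_-$ and $v_+$. If its loss is at most $\sigma^2$, then $|v_+-v_-|\le C\sqrt\sigma$.*

**Proof.** Let $\alpha=|v_+-v_-|$ and $\bar v=(v_++v_-)/2$, so that $|\bar v|\le1-\alpha^2/8$. The mean velocity of the flight is $w(\gamma(0))+\bar v+O(\sigma)$, and its norm is at most $2$. Flying along the chord at $1+\kappa$ times this velocity takes airspeed at most $1-\alpha^2/8+2\kappa+2C'\sigma$, for some constant $C'$.

Put $\kappa=\alpha^2/16-C'\sigma$. If $\kappa\le0$ we are done. Otherwise the chord flight is feasible and saves time $2\sigma\kappa/(1+\kappa)\ge\sigma\kappa$. By (5) we get $\kappa\le\sigma$, and the claim follows. ◀

In the next two lemmas, $\eta>0$ is sufficiently small and
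$$1\le S\le\frac{\log(1/\eta)}{100\Lambda},\qquad \eta^{1/400}\le r\le1,\qquad \rho=\frac{r^2}{\log^2(1/\eta)}. \tag{6}$$
In particular, $e^{\Lambda S}\le\eta^{-1/100}$ and $\rho\ge\eta^{1/100}$. We write $I=[0,S]$ and $I^+=[-\rho,S+\rho]$.

▶ **Lemma 5.** *Every flight on $I^+$ with loss at most $\eta$ is at all times within distance $\eta^{1/10}$ of an extremal whose loss on $I^+$ is at most $\eta^{1/10}$.*

**Proof.** Divide $I^+$ into equal steps of a length between $\eta^{1/8}/2$ and $\eta^{1/8}$, and replace each step by a fastest flight. By (5), this saves at most $\eta$ in total. The new flight therefore stays within $O(\eta^{1/8})$ of the old one. Its loss is at most $\eta$, and each of its pieces lasts at least $\sqrt\eta$.

By Lemma 4 with $\sigma=\sqrt\eta$, each of its $O(S\eta^{-1/8})$ jumps in heading is $O(\eta^{1/4})$. Continue the first piece as an extremal over all of $I^+$. Summing (3) over the jumps shows that this extremal stays within
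$$O(Se^{\Lambda S}\eta^{1/8})=O(S\eta^{0.115})$$
of the original flight. Since $u$ is Lipschitz, its loss is $O(S\eta^{0.115})$ as well. ◀

For a flight $\gamma=(x,y)$, define the swept area $A(\gamma)=\int_0^S(x(t)-x(0))\,\dot y(t)\,dt$.

▶ **Lemma 6.** *Let $\gamma,\tilde\gamma$ be extremals with loss at most $\eta^{1/10}$ on $I^+$. If $|\gamma(0)-\tilde\gamma(0)|$, $|\gamma(S)-\tilde\gamma(S)|$ and $|A(\gamma)-A(\tilde\gamma)|$ are all at most $\rho$, then $|\gamma-\tilde\gamma|\le r/2$ on $I$.*

**Proof.** Along both curves, the value of $u$ at time $t$ is $u(\gamma(0))+t+O(\rho)$. So if $p$ and $q$ are visited at times $s,t\in I$, each by either of the curves, then
$$|s-t|\le C(|p-q|+\rho). \tag{7}$$

*Case 1: the curves meet.* Let $\gamma(s)=\tilde\gamma(\tilde s)$ with $s,\tilde s\in I$. Apply Lemma 4, with $\sigma=2\eta^{1/20}\le\rho$, to the flight that arrives along $\gamma$ and leaves along $\tilde\gamma$. It shows that the headings differ by $O(\eta^{1/40})$. By (3),
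$$|\gamma(t)-\tilde\gamma(t+\tilde s-s)|=O(\eta^{1/40-1/100})=O(\rho)\qquad\text{for } t\in I.$$
By (7) we have $|s-\tilde s|=O(\rho)$. Hence $|\gamma-\tilde\gamma|=O(\rho)$ on $I$, which is less than $r/2$.

*Case 2: $\gamma(I)$ and $\tilde\gamma(I)$ are disjoint.* Both arcs are simple. Indeed, by (7) a loop would last only $O(\rho)$, which the bounds on speed and acceleration exclude.

The segment from $\gamma(0)$ to $\tilde\gamma(0)$ contains a subsegment that joins the two arcs and is otherwise disjoint from them. Choose a second such connector between $\gamma(S)$ and $\tilde\gamma(S)$. By (7), the connectors are disjoint, and they are attached at times within $O(\rho)$ of $0$ and $S$, respectively. Together with the parts of the arcs between them, they form a Jordan curve $J$.

By Green's formula, $J$ encloses the area $|\oint_J(x-x(0))\,dy|$. The integrand is $O(S)$, and the connectors and discarded ends have total length $O(\rho)$. The enclosed area is thus at most
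$$|A(\gamma)-A(\tilde\gamma)|+O(S\rho)=O\big(r^2/\log(1/\eta)\big). \tag{8}$$

Suppose that $|\gamma(t_0)-\tilde\gamma(t_0)|>r/2$. The speed bound gives $r/10\le t_0\le S-r/10$. Let $U$ be the disc of radius $\theta r$ around $\gamma(t_0)$, where $\theta$ is a small constant. By (7), $U$ misses both connectors. It also misses $\tilde\gamma(I)$, because $\tilde\gamma(t)\in U$ would imply $|t-t_0|=O(\theta r)$ and hence $|\tilde\gamma(t_0)-\gamma(t_0)|=O(\theta r)$.

Likewise, $\gamma(t)\in U$ only if $|t-t_0|=O(\theta r)$. During these times, $\gamma$ advances strictly monotonically along its tangent at $t_0$ and stays within $O(\theta^2r^2)\le\theta r/2$ of it. So the diameter of $U$ normal to the tangent crosses $J$ exactly once, and transversally. Moreover, the two caps of $U$ at distance more than $\theta r/2$ from the tangent miss $J$. One of these caps must lie inside $J$. Its area is at least $cr^2$, which contradicts (8). ◀

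▶ **Theorem 7.** *Let $w\in\mathcal W$, $e^{-D}\le\varepsilon\le\varepsilon_0$, $K=\log(1/\varepsilon)$ and $\varepsilon^{1/800}\le r\le1$. Every family of pairwise $r$-dissimilar $\varepsilon$-optimal routes has at most*
$$M(\varepsilon,r)=(K/r)^{CD/K}$$
*members.*

**Proof.** Put $\eta=\sqrt\varepsilon$ and take $\rho$ from (6). Divide $[\rho,T^*-\rho]$ into $O(D/K)$ equal windows of a length $S$ between $K/(400\Lambda)$ and $K/(200\Lambda)$.

Call a window *good* for a route if the loss on the window, enlarged by $\rho$ at both ends, is at most $\eta$. Each time belongs to at most two enlarged windows. An $\varepsilon$-optimal route therefore has at most $2\sqrt\varepsilon\,T^*$ bad windows. We record the following data of the route.

1. Its positions at the ends of all windows, on a grid with cells of diameter $\rho/2$.
2. Which windows are good and, for each good one, the area swept by the extremal from Lemma 5, rounded down to a multiple of $\rho$.
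3. In each bad window and in $[T^*-\rho,(1+\varepsilon)T^*]$, its positions at time steps $r/8$, on a grid with cells of diameter $r/2$.

Two routes with the same record are never more than $r$ apart. In good windows this follows from Lemmas 5 and 6, and at all other times from the speed bound.

It remains to count the records. Given the preceding entries, items 1 and 2 admit $O(S^4/\rho^3)=(K/r)^{O(1)}$ values per window. Item 3 has
$$O\big(D/K+\sqrt\varepsilon\,DK/r\big)=O(D/K)$$
entries, each with $O(1)$ possible values given the preceding position. ◀

To turn the count into an algorithm, we thin out partial paths in $G_l$, as is customary in approximation schemes based on dynamic programming. Put
$$T_G=d_G(p_O,p_D),\qquad q=\lceil16T_G/r\rceil,\qquad s=(1+C_1l)T_G/q\le r/8.$$
A *chain* is a sequence of vertices $(p_0,\dots,p_q)$ from $p_O$ to $p_D$ with $d_G(p_{i-1},p_i)\le s$ for all $i$. A *prefix* is an initial part of a chain, and prefixes can be recognized by a backward search from $p_D$.

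The distance between two prefixes of equal length is the largest distance between corresponding vertices. To *$\delta$-thin* a set of prefixes means to select greedily a maximal subset with pairwise distances above $\delta$.

> **Algorithm 1** Selection of candidates in $G_l$.
>
> 1. Set $P_0=\{(p_O)\}$.
> 2. For $i=1,\dots,q$, form all prefixes that extend a member of $P_{i-1}$ by one vertex. Group them by their last vertex and $r/(4q)$-thin each group. Let $P_i$ be the union of the results.
> 3. $r/4$-thin $P_q$. Output the remaining chains, with consecutive vertices joined by shortest paths.

▶ **Theorem 8.** *Let $D\ge D_0$, $0<r\le1$ and $(D/r)^C\le m\le e^D$. For a suitable $l$, Algorithm 1 is a deterministic $(m,k)$-method with*
$$k\le\Big(\frac{\log m}{r}\Big)^{CD/\log m}.$$
*For every $w\in\mathcal W$, every optimal route is $r$-captured by a candidate. Given the arc weights, the algorithm uses $m^{O(1)}(D/r)^{O(D/\log m)}$ arithmetic operations.*

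**Proof.** Choose $l=\Theta((D^2/m)^{1/6})$ so that $G_l$ has at most $m$ arcs, and put $\varepsilon=3C_1l$. The range of $m$ ensures that $\log(1/\varepsilon)=\Theta(\log m)$, that $e^{-D}\le\varepsilon\le\varepsilon_0$, and that $r/(4q)\ge\varepsilon^{1/800}$.

With waiting, every chain can be flown so that $p_i$ is visited at time $is$. By Lemma 2, this route has duration $qs\le(1+C_1l)^2T^*\le(1+\varepsilon)T^*$. The members of a thinned group can all be completed by the same suffix, which yields pairwise $r/(4q)$-dissimilar $\varepsilon$-optimal routes. By Theorem 7, a thinned group has at most
$$M(\varepsilon,r/(4q))=(D/r)^{O(D/\log m)}$$
members. This gives the running time. In the same way, $k\le M(\varepsilon,r/4)$.

By induction on $i$, every prefix $(p_0,\dots,p_i)$ is within $ir/(4q)$ of a member of $P_i$ with the same last vertex. So every chain is within $r/2$ of an output chain.

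If $\gamma^*$ is optimal, the points $[\gamma^*(iT^*/q)]$ form a chain, by Lemma 2 and $l\le T^*/q\le T_G/q$. Hence the vertices of some output chain are within $r/2+l^2$ of the points $\gamma^*(iT^*/q)$. Every point of the corresponding candidate is within $2s\le r/4$ of one of these vertices. ◀

▶ **Remark.** The convergence theorem for Newton's method in [5] also needs closeness of derivatives. If we keep only chain vertices about $\sqrt r$ time units apart, the resulting polygon approximates $\gamma^*$ within $O(r)$ in position and $O(\sqrt r)$ in velocity, since $\ddot\gamma^*$ is bounded. This is why we allow $r$ to be small.

## 4 Limits of Candidate Selection

We now construct winds that match both bounds. A crosswind spreads the routes over many parallel lanes and then squeezes them through an exponentially narrow waist. At the waist a route can change lanes almost for free, and the pattern repeats.

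### 4.1 A Wind with Many Lanes

Let $a>0$ be a small constant and let $S\le D/6$ be sufficiently large. Put
$$n=\lfloor\sqrt S\rfloor,\qquad Y=3n+1,\qquad \mu=e^{-aS},\qquad N=\lfloor D/(6S)\rfloor.$$
The *gates* are at $x_i=(6i-3)S$ for $1\le i\le N$, and the *waists* are at $6iS$ for $0\le i\le N$. *Cell* $i$ is the interval between the two waists next to $x_i$, except that the last cell extends to $D$.

Fix three smooth functions on $\mathbb R$:

- $\psi\ge0$ is supported in $[1/4,3/4]$ and has integral $1$;
- $\chi\ge0$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$;
- $\operatorname{sat}$ is nondecreasing, equals the identity on $[-2,2]$, and is locally constant outside $[-3,3]$.

For $x=x_i+t$ with $|t|\le3S$, let
$$\beta_1(x)=-\operatorname{sgn}(t)\,\frac{\log Y}{S}\,\psi\Big(\frac{|t|}S-1\Big),\qquad \beta_2(x)=-\operatorname{sgn}(t)\,a\,\psi\Big(\frac{|t|}S-2\Big),$$
and let both functions vanish elsewhere. Put $\beta=\beta_1+\beta_2$, and define $g$ by $g'=\beta g$ and $g(x_1)=1$. In each cell, $g$ is nonincreasing in the distance $|t|$ from the gate. It equals $1$ for $|t|\le S$, it equals $1/Y$ at $|t|=2S$, and it equals $\mu/Y$ near the waists.

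The wind is $w^0=(-V,b)$, where
$$V(x,y)=a\sum_{i=1}^N\chi(x-x_i)\sin^2(\pi y),\qquad b(x,y)=\beta_1(x)\,Y\operatorname{sat}(y/Y)+\beta_2(x)\operatorname{sat}(y).$$
Its $C^3$ norm is $O(a+Y\log Y/S)$. We fix $a$ so that, for all large $S$, $w^0$ satisfies half the bounds that define $\mathcal W$. In particular, $|b|\le1/2$.

Later we add a small tailwind $B\ge0$. In the wind $w^0+(B,0)$, the *excess* of a flight is its duration minus its progress in $x$. It equals
$$\int(1-v_1+V-B)\,dt,\qquad\text{where }\ 1-v_1\ge\tfrac12|v-e_1|^2,\quad e_1=(1,0). \tag{9}$$

For $0\le\kappa\le Y$, the *drift line* $y=\kappa g(x)$ solves $y'=b(x,y)$. Wherever $V=B=0$ on it, it can be flown with $v=e_1$ and zero excess. Drift lines with integer $\kappa$ are called *lanes*, and $V$ vanishes on them. Near a waist the air is still and all drift lines have height in $[0,\mu]$. A straight *switch* between two of them, over a horizontal distance $1$, therefore has excess at most $\mu^2$.

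We use two more elementary estimates. The heading of an extremal is Lipschitz, so on any time interval of length at least $1$,
$$\max|v-e_1|^3\le C\int(1-v_1)\,dt. \tag{10}$$
Moreover, an extremal along which $|v-e_1|+V+B$ is small is the graph of a function $y(x)$, and
$$y'-b=\frac{v_2+b}{v_1-V+B}-b=O(|v-e_1|+V+B). \tag{11}$$

Let $j\in\{0,\dots,3n\}^N$. Call a route *aligned with $j$* if it is the graph of a $C^1$ function $y$ on $[0,D]$ with $|y'-b(x,y)|\le S^{-4}$ everywhere and $|y(x_i)-j_i|\le S^{-4}$ for all $i$.

▶ **Lemma 9.** *Let $B\ge0$ be smooth with $\|B\|_{C^3}\le S^{-4}$. In the wind $w^0+(B,0)$, at most one local minimizer is aligned with $j$, and such a minimizer is well-conditioned.*

**Proof.** In cell $i$ we have $b_y\le0$ to the right of the gate and $b_y\ge0$ to the left. So deviations from a lane are not amplified as we move away from the gate, and an aligned graph satisfies
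$$|y-j_ig|\le10S^{-3},\qquad |y'-j_ig'|=O(S^{-3}). \tag{12}$$
In the region given by the first inequality we have $b=\beta y$. The aligned graphs therefore form a convex set.

Write the flight time of a graph as $F(y)=\int_0^Df(x,y,y')\,dx$, and first let $B=0$. If $\omega$ is the heading angle at slope $p$, then $f=1/(\cos\omega-V)$ and $p=(\sin\omega+b)f$. Thus $f$ is a smooth function of $(V,b,p)$, with Taylor expansion
$$f=1+V+\tfrac12(p-b)^2+O\big(|p-b|^3+V|p-b|+V^2\big).$$
Along a lane, $V$, $V_y$ and $p-b$ vanish. Evaluating the Hessian of $f$ on lane $j_i$ in cell $i$ hence gives the quadratic form $\sum_iQ_i$, where
$$Q_i(\varphi)=\int_{\text{cell }i}(\varphi'-\beta\varphi)^2+2\pi^2a\,\chi(x-x_i)\,\varphi^2\,dx.$$

For $x$ in cell $i$ and $|x_0-x_i|\le1$ we have
$$\varphi(x)=g(x)\varphi(x_0)+\int_{x_0}^x\frac{g(x)}{g(t)}\,(\varphi'-\beta\varphi)(t)\,dt,$$
with $g(x)\le g(t)\le1$ on the range of integration. Cauchy–Schwarz and averaging over $x_0$ give $\varphi(x)^2\le CS\,Q_i(\varphi)$. Since $\beta$ is bounded, it follows that $\sum_iQ_i(\varphi)\ge cS^{-2}\|\varphi\|^2_{H^1(0,D)}$.

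By (12), passing to an aligned graph and adding $B$ changes the Hessian of $f$ by $O(S^{-3})$ at each point. Hence every aligned graph satisfies
$$F''(y)[\varphi]^2\ge cS^{-2}\|\varphi\|^2_{H^1(0,D)}. \tag{13}$$
So $F$ is strictly convex on the aligned graphs and has at most one stationary point among them.

It remains to derive (4). Let $\alpha$ and $\nu$ be the tangential and normal components of $\delta\xi$, as functions of arc length. The flight time does not depend on the parametrization, and $F'(y)=0$. Therefore $T''(\xi)[\delta\xi]^2=F''(y)[\varphi]^2$ with $\varphi=\nu\sqrt{1+y'^2}$.

Let $\kappa$ now denote the curvature of the route, which is bounded. The constraint in (4) reads $\alpha'-\kappa\nu=\delta L/L$. Since $\alpha$ vanishes at both ends, $\delta L=-\int\kappa\nu$. In the $L^2$ norm we obtain
$$\delta L^2\le CD\|\nu\|^2,\qquad \|\alpha'\|\le C\|\nu\|,\qquad \|\alpha\|\le CD\|\nu\|.$$
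Rescaling to $[0,1]$ multiplies squared $H^1$ norms by at most $L=O(D)$. The bracket in (4) is thus at most $CD^3\|\varphi\|^2_{H^1(0,D)}$. By (13), condition (4) holds with the constant $cS^{-2}D^{-3}\ge D^{-6}$. ◀

From now on we use the lane sequences in $\mathcal J=\{3,6,\dots,3n\}^N$. There are $n^N$ of them.

▶ **Theorem 10.** *Let $e^{-cD}\le\varepsilon\le\varepsilon_0$ and $K=\log(1/\varepsilon)$. There is a smooth wind in $\mathcal W$ that has a unique, well-conditioned optimal route and at least $K^{cD/K}$ strict local minimizers that are $\varepsilon$-optimal, well-conditioned and pairwise $1$-dissimilar.*

**Proof.** Take $w^0$ with $S=K/a$, so that $\mu=\varepsilon$. By (9), excess is nonnegative, and zero excess forces $v=e_1$. So the straight route is the unique optimum, and $T^*=D$. It is aligned with $j=0$ and hence well-conditioned.

For $j\in\mathcal J$, let $X_j$ be the set of routes that satisfy $|y-j_i|\le1/4$ whenever $|x-x_i|<2$. This set is closed under uniform limits. Following the lanes $j_i$ and switching at the waists gives a member with excess at most $(N+1)\mu^2\le\varepsilon D$. So $X_j$ contains a fastest route $\gamma_j$, and this route is $\varepsilon$-optimal.

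We show that the constraints are inactive. Fix $i$. Let $t_1$ be the first time at which $\gamma_j$ has $x=x_{i-1}+2$, and let $t_2$ be the last time at which it has $x=x_{i+1}-2$. For $i=1$ take $t_1=0$, and for $i=N$ let $t_2$ be the arrival time.

Both $\gamma_j(t_1)$ and $\gamma_j(t_2)$ lie on drift lines. We can join them by following the first drift line, switching to lane $j_i$, and switching to the second drift line. The modified route is still in $X_j$. Minimality therefore gives
$$\int_{t_1}^{t_2}(1-v_1+V)\,dt\le2\mu^2. \tag{14}$$

In particular, $t-x(t)$ varies by at most $2\mu^2$ on $[t_1,t_2]$. All visits of $\gamma_j$ to the strip $|x-x_i|\le3$ hence fall into a subinterval of length at most $7$, during which $b=0$. By (9) and (14), $y$ varies by at most $\int|v_2|=O(\mu)$ on this subinterval. For at least two time units we have $|x-x_i|\le1$ and thus $V\ge4a(y-j_i)^2$. Using (14) again, we conclude that $|y-j_i|=O(\mu)$ whenever $|x-x_i|\le3$.

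So $X_j$ contains all routes sufficiently close to $\gamma_j$, and $\gamma_j$ is a local minimizer. The intervals $[t_1,t_2]$ for $i=1,\dots,N$ cover the whole flight, so (10), (11) and (14) show that $\gamma_j$ is aligned with $j$. This argument applies to every fastest route in $X_j$. By Lemma 9, $\gamma_j$ is the only one and is well-conditioned. In particular, it is a strict local minimizer.

If $j_i\ne j'_i$, the point of $\gamma_j$ above $x_i$ has distance at least $2$ from all of $\gamma_{j'}$. Finally, $n^N\ge K^{cD/K}$. ◀

### 4.2 Hiding the Optimum

Next we make one lane in each cell slightly faster than the others, at a place that the probes are unlikely to meet.

▶ **Theorem 11.** *Let $D\ge D_0$ and $D\le m\le e^{cD}$. There is a probability distribution on smooth winds in $\mathcal W$, each with a unique and well-conditioned optimal route, that has the following property. For every $(m,k)$-method with*
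$$k\le(\log m)^{cD/\log m},$$
*the probability that some candidate $1$-captures a route of duration at most $T^*+m^{-48}$ is at most $1/10$.*

**Proof.** Put $\lambda=m^{-8}$ and $S=(4/a)\log(1/\lambda)$, so that $\mu=\lambda^4$. Since $\psi'$ is negative somewhere, there is a unit interval $H\subset[5S/4,7S/4]$ such that $\beta'\ge cS^{-2}$ on $x_i+H$. On these intervals,
$$g''=(\beta'+\beta^2)g\ge cS^{-3}. \tag{15}$$

Choose $j\in\mathcal J$ and $h_i\in x_i+H$ uniformly and independently, and put $z_i=(h_i,j_ig(h_i))$. Fix a smooth function $\zeta:\mathbb R^2\to[0,1]$ that is supported in the unit disc and equals $1$ on the disc of radius $1/2$. The random wind is $w^0+(B,0)$ with
$$B(p)=\lambda^4\sum_{i=1}^N\zeta\big((p-z_i)/\lambda\big).$$
As $\|B\|_{C^3}=O(\lambda)$, this wind belongs to $\mathcal W$, and Lemma 9 applies.

Divide the region $0\le x\le D$ into the *stations* $x_i-2\le x\le x_i+2S$ and the remaining vertical strips. A *crossing* of a strip is a flight within it from its left to its right boundary. In the remaining strips $B=0$, so their crossings have nonnegative excess. Let $E_i$ be the infimum of the excess over all crossings of station $i$.

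*Step 1: $E_i\le-\lambda^5/4$.* Start on lane $j_i$ and keep $v=e_1$. The flight passes the gate with $V=0$ and follows the lane up to the bump. Within the bump it leaves the lane by only $O(\lambda^5)$. So it spends time at least $\lambda/4$ where $B=\lambda^4$.

*Step 2: A crossing of station $i$ with negative excess satisfies $|y-j_ig(x)|\le\sqrt\lambda$ throughout.* Such a crossing lasts less than $3S$. By (9), it meets the bump and satisfies $\int(1-v_1+V)\le3S\lambda^4$. For $\Delta=y-j_ig(x)$ we have
$$\dot\Delta=\big(b(x,y)-b(x,j_ig)\big)+v_2+b(x,j_ig)\,(1-v_1+V-B).$$
In a station $\beta_2=0$, so the first term is $O(|\Delta|\log Y/S)$. The absolute values of the other terms have integral $O(S\lambda^2)$. At the bump, $|\Delta|\le2\lambda$. Grönwall's inequality, applied in both time directions, gives $|\Delta|\le Y^C\lambda$. This is at most $\sqrt\lambda$, because $Y=O(\sqrt{\log(1/\lambda)})$.

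*Step 3: Routes of duration at most $T^*+\lambda^6$ reveal $j$.* In each station, choose a crossing whose excess is negative and at most $E_i+\mu^2$. By Step 2, its endpoints lie on drift lines. Joining these crossings by drift lines and $N+1$ switches shows that
$$T^*\le D+\sum_iE_i+(2N+1)\mu^2\le D+\sum_iE_i+\lambda^6. \tag{16}$$

Now consider a route of duration at most $T^*+\lambda^6=T^*+m^{-48}$. In each strip, select the crossing that ends at the first visit to the right boundary and starts at the last preceding visit to the left boundary. These crossings do not overlap in time, and their total duration is at least $D+\sum_iE_i$.

By (16), the selected crossing of station $i$ has excess at most $E_i+2\lambda^6<0$, and at most $2\lambda^6$ time units are spent outside the selected crossings. By Step 2, the route thus satisfies $|y-j_i|\le1/4$ whenever $|x-x_i|\le1$. A candidate that $1$-captures this route meets the line $x=x_i$, and does so only at heights within $5/4$ of $j_i$. The possible values of $j_i$ are $3$ apart, so such a candidate determines $j$.

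*Step 4: The optimum is unique and well-conditioned.* By (9) and (16), an optimal route satisfies
$$\int(1-v_1)\,dt\le T^*-D+T^*\lambda^4\le\lambda^3.$$
By (10), $|v-e_1|=O(\lambda)$, so the route moves monotonically in $x$. By Steps 2 and 3, it is within $\sqrt\lambda$ of lane $j_i$ throughout station $i$, and hence $V=O(\lambda)$ along it. By (11), it is aligned with $j$. Lemma 9 now gives the claim.

*Step 5: The probes miss the bumps.* Fix the random bits of the method and run it on $w^0$. This produces at most $m$ segments and $k$ candidates, which are independent of $j$ and of the $h_i$.

Consider the line through one segment, and condition on $j$. If the line is vertical or its slope has modulus at least $1$, it passes within $\lambda$ of $z_i$ with probability $O(\lambda)$, because lanes have slope at most $1/2$. Otherwise this event requires the vertical distance between lane and line at $h_i$ to be at most $2\lambda$. By (15), this has probability $O(\sqrt{\lambda S^3})$. So some segment meets some bump with probability
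$$O\big(mN\sqrt{\lambda S^3}\big)=O(1/m).$$

If no segment meets a bump, the method receives the same answers as for $w^0$ and returns the same candidates. By Step 3, these candidates can succeed for at most $k$ values of $j$. The success probability is thus at most $k/n^N+O(1/m)$. Since $n\ge\sqrt{\log m}$ and $N=\Theta(D/\log m)$, a small enough $c$ ensures $k\le n^{N/2}$. The probability is then below $1/10$ for large $D$. Averaging over the random bits completes the proof. ◀

Call a method *$r$-reliable* if, for each wind in $\mathcal W$ with a unique and well-conditioned optimum, some candidate $r$-captures this optimum with probability at least $1/2$.

▶ **Corollary 12.** *Fix $A\ge1$, and let $D^{-A}\le r\le1$. The following hold for large $D$, with constants that may also depend on $A$.*

1. *An $r$-reliable $(m,k)$-method with $m\le D^A$ has $k\ge\exp(cD\log\log D/\log D)$.*
2. *An $r$-reliable $(m,k)$-method with $k\le D^A$ has $m\ge e^{cD}$.*
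3. *The least value of $m+k$ over all $r$-reliable methods is $\exp\Theta(\sqrt{D\log D})$. Algorithm 1 attains this bound, also in the number of arithmetic operations.*

**Proof.** An $r$-reliable method is $1$-reliable, and we may always increase its probe budget. For the three lower bounds, apply Theorem 11 with the budgets $D^A$, $e^{c'D}$ and $\exp\sqrt{D\log D}$, respectively. In the second case we obtain $k>(c'D)^{c/c'}$, which exceeds $D^A$ if $c'$ is small enough. In the third case we obtain $k\ge\exp(c\sqrt{D\log D})$. For the upper bound, apply Theorem 8 with $m=\exp\sqrt{D\log D}$. ◀

## 5 Conclusion

For stationary planar winds with bounded derivatives, we determined the worst-case number of dissimilar near-optimal routes up to a constant in the exponent. This number fixes the trade-off between the size of the graph and the length of the candidate list. A suitable choice of dissimilar paths makes the selection stage subexponential in $D$. No choice of a graph with straight arcs and of a selection rule makes it polynomial.

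The lower bound concerns methods that select their candidates before the local solver runs and must place one of them near the optimum. It is not a lower bound for the navigation problem itself. The hard winds depend on $m$ and are not divergence-free, so they say little about typical weather. Their cells are also almost independent, which an algorithm could exploit by refining parts of routes and returning the results to the graph search. Such feedback is a natural way to get past Corollary 12. We leave open whether the lower bounds persist for divergence-free winds.
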